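# Soft Parities of Degree Two for Discrete Integration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashing reduces discrete integration over $n$ Boolean variables to MAP queries with random parity constraints. The sparsest known schemes with polynomially many queries and no auxiliary variables use parities of logarithmic degree. We show that degree two suffices if the parities are *soft*, that is, if they enter the MAP objective with weights. Polynomially many such queries, with $O(n)$-bit weights, give a $(1\pm\epsilon)$-approximation for every model. Degree one requires exponentially many queries. For any $\delta>0$, if $2^{\delta n}$ queries are allowed, then bounded weights, a bounded number of parities per variable and an approximate oracle suffice.**

It follows that approximating the partition function of an Ising model has the same exponential running time as finding its ground state. For models of bounded degree and bounded weights, we prove that integration requires exponential time if and only if the randomized Gap Exponential Time Hypothesis holds. Finally, we classify approximate model counting for all finite Boolean constraint languages with constants. Each has a subexponential algorithm, or its exponential hardness is equivalent to randomized Gap-ETH or to randomized ETH.

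## I. Introduction

Many inference tasks come down to summing a nonnegative function over $\{0,1\}^n$. Such sums are #P-hard to compute, but they can be approximated with the help of an optimization oracle. Building on Stockmeyer [1], Ermon *et al.* [2] add random parity constraints to the model and estimate the sum from the resulting maximum a posteriori (MAP) values.

Long parities make the queries much harder than the original model, and this has prompted a search for short ones [3]. Asteris and Dimakis [4] related the required hashing property to the distance distribution of a code ensemble. They proved that logarithmic degree suffices when the number of parities is linear in $n$, as did Zhao *et al.* [5]. Meel and Akshay [6] obtained sharper variance bounds and a practical counter. For extractor families, Bogdanov and Guo [7] proved that logarithmic degree is also necessary.

Constant degrees have been used at the price of more queries [8], [9]. In particular, Dell and Lapinskas [9] reduce approximate counting to decision with overhead $2^{\delta n}$. The degree of their parities grows as $\delta\to0$, so the queries leave the class of the original model. Splitting long parities with $\Omega(n)$ auxiliary variables avoids this, but changes the exponent of the running time. Another line of work adds only random unary terms to the objective [10]–[12]. This preserves the class of the model, but in general yields only bounds on the sum.

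The underlying question is whether the hash can be as simple as the model. For example, does a ground-state solver for Ising models on $n$ spins give the partition function at essentially the same cost? And must the solver be exact?

**Our Contributions** A MAP oracle accepts weighted terms as well as constraints. Our first contribution determines the smallest possible degree of such *soft* parities. Degree two suffices for every model, with no auxiliary variables (Theorem 1), and degree one does not (Theorem 2).

Our second contribution answers the two questions above. For every fixed $k\ge2$, integration and MAP inference for models with $k$-variable interactions and arbitrary rational weights have the same time exponent. When degrees and weights are bounded, the corresponding statement holds with *approximate* MAP inference (Theorem 3). We deduce that exponential hardness of integration for bounded models is equivalent to the randomized Gap Exponential Time Hypothesis (Gap-ETH) [13], [14] (Theorem 4).

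Our third contribution is a classification of approximate model counting in exponential time (Theorem 5). It divides the hard class in the trichotomy of Dyer, Goldberg and Jerrum [15] into a Gap-ETH part and an ETH part. Counting independent sets lies in the first. Gap-ETH was recently used to prove lower bounds for that problem [16], and our result shows that the hypothesis is necessary for an exponential lower bound against randomized algorithms. The subexponential case of the classification rests on an algorithm of Liu and Yin [17].

The reductions need an oracle that accepts weights. They do not equate counting and decision for $k$-SAT at fixed $k$, and we make no claim about practical running times.

Several ingredients are known. Subset sums form a universal hash family [18], and a squared subset sum is the Ising energy of number partitioning [19]. Perturbing blocks of variables to bound a partition function from above is due to Hazan and Jaakkola [12]. Hashing each block at its own rate is in the spirit of Traxler's isolation lemma [20]. Sinclair and Jerrum [21] showed how to refine rough counts. Applebaum [22] derived Gap-ETH from cryptographic and smoothness assumptions using local hashing, and Bafna and Vyas [23] showed that perfect completeness is inessential in Gap-ETH.

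## II. Preliminaries

A *model* is a function $f:\{0,1\}^n\to\mathbb R\cup\{-\infty\}$ that we can evaluate at any point. Its partition function is
$$Z=Z(f)\triangleq\sum_{\mathbf x}2^{f(\mathbf x)}.$$
Model counting is the case where $f=0$ on a set $S$ and $f=-\infty$ elsewhere. Logarithms are binary, and $H$ is the binary entropy function.

**Def. 1** (Soft parity). *A soft parity of degree $d$ and weight $J\in\mathbb R$ is a function $J\cdot(x_{i_1}\oplus\dots\oplus x_{i_d})$.*

**Def. 2** (MAP oracle). *A query fixes the values of some variables and specifies a sum $\theta$ of soft parities in the others. Its degree is the largest degree in $\theta$. An oracle with error $E$ returns a number, determined by the query, within $E$ of the maximum of $f+\theta$ over the unfixed variables. It returns $-\infty$ exactly when the maximum is $-\infty$.*

For a prefix $u\in\{0,1\}^{i}$, let $Z_u$ be the sum of $2^{f(\mathbf x)}$ over all $\mathbf x$ that extend $u$. We use the following form of the principle of [21].

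**Proposition II.1.** *Suppose that a randomized procedure, given any prefix $u$, returns a number in $[Z_u/R,\,RZ_u]$ with probability at least $2/3$. Then $O(n^3R^4/\epsilon^2)$ calls to it and evaluations of $f$ give a $(1\pm\epsilon)$-approximation of $Z$ with probability at least $3/4$.*

*Proof.* See Appendix A-A. □

It therefore suffices to design a hash that gives a rough estimate.

## III. Hashing with Parities of Degree Two

**Theorem 1.** *Let $1\le b\le n$, $E\ge0$ and $0<\epsilon<1$. There is a randomized algorithm that, for every model, outputs a $(1\pm\epsilon)$-approximation of $Z$ with probability at least $3/4$, using*
$$O\left(2^{4E}\,(4b+4)^{6\lceil n/b\rceil}\,n^3/\epsilon^2\right)$$
*evaluations of $f$ and queries to a MAP oracle with error $E$. Every query has degree at most two and places each variable in at most $b$ soft parities. The weights are multiples of $4^{-b}$ of absolute value at most $(3b+2)4^b$.*

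For $b=n$ and $E=0$, the number of queries is polynomial. For a large constant $b$ and $E=\delta n/5$, it is $O(2^{\delta n}/\epsilon^2)$. The queries are then sparse with bounded weights, and the oracle may err by an amount linear in $n$.

We now prove the theorem. The idea is that the maximum of a few quadratic functions can imitate a random perturbation with an exponential tail.

*The hash of one block:* Consider a block $B$ of at most $b$ variables. Draw $a_0$ and $(a_i)_{i\in B}$ independently and uniformly from $\{0,\dots,2^b-1\}$. For $\mathbf x\in\{0,1\}^B$, define over the reals
$$L(\mathbf x)\triangleq a_0+\sum_{i\in B}a_ix_i,\qquad q_{t,\ell}(\mathbf x)\triangleq b-\ell-4^{-\ell}\big(L(\mathbf x)-t2^b\big)^2,$$
and let
$$g(\mathbf x)\triangleq\max_{0\le t\le b+1}\ \max_{0\le\ell\le b}\ q_{t,\ell}(\mathbf x),\tag{1}$$
where $t$ and $\ell$ are integers.

Put $c=a_0-t2^b$ and $A=\sum_{i\in B}a_i$. Since $2x_ix_j=x_i+x_j-(x_i\oplus x_j)$,
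$$\big(L(\mathbf x)-t2^b\big)^2=c^2+\sum_{i\in B}a_i(A+2c)\,x_i-\sum_{i<j}a_ia_j\,(x_i\oplus x_j).\tag{2}$$
Here $A\le b2^b$ and $|c|\le(b+1)2^b$. Thus each $q_{t,\ell}$ is a known constant plus soft parities of the form stated in the theorem.

**Lemma III.1.** *The variables $g(\mathbf x)$ are nonnegative and pairwise independent. For every $\mathbf x$ and $s>0$,*
$$\mathbb P\big(g(\mathbf x)\ge s\big)\ge2^{-s-1}-2^{-b-1},\qquad\mathbb E\,2^{g(\mathbf x)}\le4b+4.$$

*Proof.* Let $\rho(\mathbf x)$ be the distance from $L(\mathbf x)$ to the nearest multiple of $2^b$. That multiple is $t2^b$ for some $0\le t\le b+1$, so
$$g=\max_\ell\big(b-\ell-4^{-\ell}\rho^2\big).$$
In particular, $g$ depends only on $L\bmod2^b$.

If $\mathbf x\neq\mathbf x'$, some $a_i$ has coefficient $\pm1$ in $L(\mathbf x)-L(\mathbf x')$, so this difference is uniform modulo $2^b$. The shift $a_0$ makes $L(\mathbf x)$ uniform modulo $2^b$ and independent of the difference. This gives pairwise independence.

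For an integer $0\le r<b$, take $\ell=b-r-1$. The event $\rho\le2^\ell$ has probability at least $2^{-r}$ and implies $g\ge r$. The case $r=0$ shows that $g\ge0$. The event $\rho=0$ has probability $2^{-b}$ and implies $g\ge b$. Rounding $s$ up proves the tail bound for $s\le b$, and for $s>b$ it is trivial.

Finally, for each $\ell$,
$$\mathbb E\,2^{b-\ell-4^{-\ell}\rho^2}\le2^{-\ell}\sum_{r\in\mathbb Z}2^{-r^2/4^\ell}\le2^{-\ell}\Big(1+2^\ell\sqrt{\pi/\ln2}\Big)\le4.$$
Summing over the $b+1$ values of $\ell$ bounds $\mathbb E\,2^g$. □

**Lemma III.2.** *Let $p$ be any fixed distribution on $\{0,1\}^B$, and let $D\triangleq-\max_{\mathbf x}\big(\log p(\mathbf x)+g(\mathbf x)\big)$. Then $\mathbb E\,2^{D/2}\le2^{3/2}$.*

*Proof.* Fix a real $s$. Let $N$ count the points in the support of $p$ that satisfy $g(\mathbf x)\ge-\log p(\mathbf x)-s$. Then $D>s$ exactly when $N=0$.

If one of these thresholds is nonpositive, then $N>0$ always. Otherwise, Lemma III.1 gives
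$$\mu\triangleq\mathbb EN\ge\sum_{\mathbf x}\big(2^{s-1}p(\mathbf x)-2^{-b-1}\big)\ge2^{s-1}-\tfrac12.$$
By pairwise independence, $\mathbb EN^2\le\mu+\mu^2$. The Cauchy–Schwarz inequality then yields $\mathbb P(N=0)\le1/(1+\mu)\le2^{1-s}$. Therefore
$$\mathbb E\,2^{D/2}\le\int_0^\infty\min\{1,2/y^2\}\,dy=2^{3/2}.\qquad\square$$

*Combining the blocks:* Partition the variables into $m=\lceil n/b\rceil$ blocks of size at most $b$. Write $\mathbf x_j$ for the restriction of $\mathbf x$ to block $j$. Draw independent functions $g_1,\dots,g_m$ as in (1), and define
$$V\triangleq\max_{\mathbf x}\Big(f(\mathbf x)+\sum_{j=1}^mg_j(\mathbf x_j)\Big).$$

**Lemma III.3.** *If $Z>0$, then $|V-\log Z|\le m\log(4b+4)+6$ with probability at least $3/4$.*

*Proof.* Bounding the maximum by a sum gives $\mathbb E\,2^V\le Z(4b+4)^m$. By Markov's inequality, $V\le\log Z+m\log(4b+4)+3$ with probability at least $7/8$.

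For the lower bound, we choose a point one block at a time. Let $p_j$ be the conditional distribution of block $j$ under $2^f/Z$, given the blocks already chosen. Choose $\mathbf x_j$ to maximize $\log p_j+g_j$, and call the maximum $-D_j$. By the chain rule, $\sum_j\log p_j(\mathbf x_j)=f(\mathbf x)-\log Z$. Hence
$$V\ge\log Z-\sum_jD_j.$$
The distribution $p_j$ depends only on $g_1,\dots,g_{j-1}$. Applying Lemma III.2 conditionally at each step gives $\mathbb E\,2^{\sum_jD_j/2}\le2^{3m/2}$. So $\sum_jD_j\le3m+6$ with probability at least $7/8$. Since $\log(4b+4)\ge3$, the lemma follows. □

*Proof of Theorem 1:* Exchanging the order of maximization,
$$V=\max_{(t_j,\ell_j)_{j\le m}}\ \max_{\mathbf x}\Big(f(\mathbf x)+\sum_jq^{(j)}_{t_j,\ell_j}(\mathbf x_j)\Big),\tag{3}$$
where $q^{(j)}$ denotes the quadratics of block $j$. By (2), each inner maximum is a query of the required form, up to a known constant. Thus at most $(b+2)^{2m}$ queries determine $V$ to within $E$. They also detect whether $Z=0$.

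By Lemma III.3, this estimates $Z$ within a factor $R=2^{E+6}(4b+4)^m$ with probability at least $3/4$. The same procedure applies after fixing any prefix. Proposition II.1 completes the proof, since $R^4(b+2)^{2m}=O(2^{4E}(4b+4)^{6m})$. □

## IV. A Lower Bound for Degree One

Individual estimators based on unary terms are known to be inexact [10], [12]. The next result applies to every adaptive algorithm.

**Theorem 2.** *For all sufficiently large $n$, any randomized algorithm that estimates $|S|$ within a factor $2^{n/200}$ with probability at least $3/4$, for every $S\subseteq\{0,1\}^n$, needs more than $2^{n/10^5}$ queries of degree at most one. This holds even if the oracle is exact and also returns the lexicographically first maximizer.*

*Proof.* Large weights can simulate the fixing of variables, including membership tests. Tiny weights can simulate the tie-breaking rule. We may therefore assume that a query is a linear function $\mathbf h\cdot\mathbf x$ that is injective on the cube, and that the answer is its maximizer over $S$.

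Order the coordinates by decreasing $|h_i|$, and let $\mathbf y$ be the maximizer over the whole cube. Let $d_i(\mathbf x)$ count the disagreements between $\mathbf x$ and $\mathbf y$ in the first $i$ coordinates. With $h_{n+1}=0$,
$$\mathbf h\cdot\mathbf y-\mathbf h\cdot\mathbf x=\sum_{i=1}^n\big(|h_i|-|h_{i+1}|\big)\,d_i(\mathbf x).\tag{4}$$

*A small set that answers every query well:* Let $i_0$ be the least integer with $i_0\ge n/20$ and $4\mid n-i_0$. Call $\mathbf x$ *good* if it agrees with $\mathbf y$ in the first $i_0$ coordinates and has at most one disagreement in each subsequent group of four. For large $n$, the fraction of good points is
$$2^{-i_0}(5/16)^{(n-i_0)/4}\ge2^{-0.449n}.$$
There are only $n!\,2^n$ choices of the order and of $\mathbf y$. By random sampling and a union bound, some set $S_0$ of at most $2^{0.45n}$ points contains a good point for every choice. A good point has $d_i=0$ for $i\le i_0$, and $d_i\le i/4$ for all $i$.

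*A large set that stays hidden:* Let $T$ be a random subcube. Each coordinate is independently free with probability $0.48$, and fixed to $0$ or to $1$ with probability $0.26$ each. Then $|T|\ge2^{0.47n}$ with probability $1-o(1)$.

Fix a query. Among the first $i$ coordinates, the number fixed opposite to $\mathbf y$ is binomial with mean $0.26i$. By Hoeffding's inequality, it is at least $i/4$ for all $i\ge i_0$, except with probability $ne^{-n/10^5}$. In that case, (4) shows that no point of $T$ beats a good point. The query then has the same answer on $S_0$ and on $S_0\cup T$.

Now fix the coins of an algorithm that makes at most $2^{n/10^5}$ queries. Its queries on $S_0$ do not depend on $T$. By a union bound, its runs on $S_0$ and $S_0\cup T$ coincide with probability $1-o(1)$. The two sizes differ by a factor of at least $2^{0.02n}$ with probability $1-o(1)$, and then no output is correct for both. This contradicts success probability $3/4$ on each. □

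## V. The Exponents of Integration and Optimization

A *$k$-model* is a constant plus a list of soft parities of degree at most $k$, with rational weights. The $2$-models are the Ising models with external fields. A model is *$\Delta$-bounded* if every variable occurs in at most $\Delta$ terms and all weights have absolute value at most $\Delta$.

*Integration* is the problem of estimating $\log Z$ within $\epsilon$. The *exponent* of a problem is the infimum of all $\sigma\ge0$ for which a randomized algorithm solves it, with probability at least $3/4$, in time $2^{\sigma n}$ times a polynomial in the input length and $1/\epsilon$. A problem is *subexponential* if its exponent is zero.

**Theorem 3.** *Fix $k\ge2$.*

1) *On $k$-models, integration and computing $\max f$ have the same exponent.*
2) *On $\Delta$-bounded $k$-models, let $I(\Delta)$ be the exponent of integration, and let $M(\Delta,\gamma)$ be the exponent of estimating $\max f$ within $\gamma n$. Then*
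$$\sup_\Delta I(\Delta)=\sup_{\Delta,\ \gamma>0}M(\Delta,\gamma).$$

*Proof.* Fixing variables and adding parities of degree at most two turns a $k$-model into a $k$-model. A randomized solver can serve as the oracle: by taking medians of polynomially many runs, all answers used in one evaluation of (3) are correct with probability $0.99$. This leaves the success probability above the $2/3$ required by Proposition II.1.

For part 1, Theorem 1 with $b=n$ and $E=0$ reduces integration to polynomially many maximizations, each of polynomial length and on at most $n$ variables. For the converse, we use
$$\max f\le\log Z(f)\le\max f+n.\tag{5}$$
Scale $f$ so that all its values are multiples of $n+3$. An estimate of $\log Z$ within $1$ then determines $\max f$.

For part 2, let $\sigma$ be the right-hand side, and fix $\Delta$ and $\delta>0$. Choose a constant $b$ such that $(4b+4)^{6\lceil n/b\rceil}\le2^{\delta n}$ for large $n$, and take $E=\delta n$. The queries of Theorem 1 are $\Delta'$-bounded, where $\Delta'$ depends only on $\Delta$ and $b$. Up to polynomial factors, there are $2^{5\delta n}$ of them and each takes time $2^{(\sigma+\delta)n}$. Hence $I(\Delta)\le\sigma+6\delta$ for every $\delta>0$.

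Conversely, for rational $0<\gamma<1$, the model $f/\gamma$ is $(\Delta/\gamma)$-bounded. By (5), $\gamma\log Z(f/\gamma)$ is within $\gamma n$ of $\max f$. So $M(\Delta,2\gamma)\le I(\Delta/\gamma)$. □

We use the randomized forms of two hypotheses. *ETH* states that 3-SAT has positive exponent. *Gap-ETH* states that, for some $c,\gamma>0$, the following problem has positive exponent. Given a 3-CNF with at most $cn$ clauses, distinguish the case where it is satisfiable from the case where every assignment violates at least $\gamma n$ clauses.

By the linear-size reductions of Papadimitriou and Yannakakis [24], Gap-ETH implies the following statement.

**(IS)** *For some $\Delta$ and $\gamma>0$, estimating the independence number within $\gamma n$ on graphs of maximum degree $\Delta$ has positive exponent.*

**Theorem 4.** *If Gap-ETH holds, then for some $\Delta$, integration on $\Delta$-bounded Ising models has positive exponent. If Gap-ETH fails, then integration on $\Delta$-bounded $k$-models is subexponential for all fixed $k$ and $\Delta$.*

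*Proof.* The independence number of a graph is the maximum of $\sum_vx_v-\sum_{uv}x_ux_v$, where the second sum is over edges. The first claim therefore follows from (IS) and Theorem 3.

Suppose that Gap-ETH fails. Fix integers $k\ge2$ and $\Delta$, and constants $\gamma,\delta>0$. By Theorem 3, it suffices to estimate $\max f$ within $\gamma n$ with exponent at most $2\delta$.

Drop the constant term of $f$. Split its at most $\Delta n$ other terms into $G\le\lceil\Delta n/s\rceil$ groups of size at most $s$, with sums $f_1,\dots,f_G$. Then $|f_j|\le s\Delta$. Choose the constant $s$ so that, for large $n$,
$$G\le\gamma n\quad\text{and}\quad(2s\Delta+1)^G\le2^{\delta n}.$$

For each integer vector $\boldsymbol\tau\in[-s\Delta,s\Delta]^G$, consider the constraints $f_j\ge\tau_j$. Each involves at most $ks$ variables, so it can be encoded by a 3-CNF of constant size with private auxiliary variables. Their conjunction has $O(n)$ variables and clauses.

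Since Gap-ETH fails, a test with exponent less than $\delta$ accepts this formula if it is satisfiable, and rejects it if every assignment violates at least $\gamma n/(2s\Delta)$ clauses. We amplify the test so that it succeeds for all $\boldsymbol\tau$ simultaneously. We output the largest value of $\sum_j\tau_j$ among accepted vectors.

If $\mathbf x^\star$ maximizes $f$, then the vector $\tau_j=\lfloor f_j(\mathbf x^\star)\rfloor$ is accepted. So the output is at least $\max f-G$. Conversely, for any accepted $\boldsymbol\tau$, some $\mathbf x$ violates fewer than $\gamma n/(2s\Delta)$ of the constraints, each by at most $2s\Delta$. Thus $\sum_j\tau_j\le\max f+\gamma n$. □

## VI. A Classification of Model Counting

We now turn to hard constraints. Let $\Gamma$ be a finite set of Boolean relations that includes the constants $x=0$ and $x=1$. Let $\#\Gamma$ be the problem of approximating, within $1\pm\epsilon$, the number of solutions of a conjunction of constraints from $\Gamma$ on $n$ variables.

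We call $\Gamma$:

- *affine* if each relation is a system of linear equations over $\mathbb F_2$;
- *implicational* if each is a conjunction of unit clauses and implications $x\to y$;
- *bijunctive* if each is a 2-CNF;
- of *hitting-set type* if each is a conjunction of unit clauses, implications and clauses with only positive literals, or if this holds after exchanging $0$ and $1$ throughout $\Gamma$.

**Theorem 5.** *Let $\Gamma$ be a finite Boolean constraint language with constants.*

1) *If $\Gamma$ is affine or implicational, then $\#\Gamma$ is subexponential.*
2) *Otherwise, if $\Gamma$ is bijunctive or of hitting-set type, then $\#\Gamma$ has positive exponent if and only if Gap-ETH holds.*
3) *In all remaining cases, $\#\Gamma$ has positive exponent if and only if ETH holds.*

Part 2 includes independent sets and #2-SAT, with no degree bound. Part 3 includes Horn clauses of width three. We give the algorithms here and prove the lower bounds in Appendix A-B.

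*Case I: affine or implicational.* This case follows from known results. Affine instances are counted by linear algebra.

For an implicational instance, remove the forced variables and apply the following reduction from [25]. For each of the remaining $n$ variables, create two sets $U_i,W_i$ of $2n$ vertices. Join $U_i$ completely to $W_j$ if $i=j$ or if $x_i\to x_j$ is a clause.

An independent set that meets every $U_i\cup W_i$ encodes a solution, with $x_i=1$ when it meets $U_i$. Each solution is encoded $(4^n-1)^n$ times. There are at most $3^n(4^n-1)^{n-1}$ other independent sets.

Liu and Yin [17] approximate the number of independent sets of an $N$-vertex bipartite graph in time $\exp(\widetilde O(N^{1/3}))$. Here $N=4n^2$, so we obtain a constant-factor estimate in subexponential time. Proposition II.1 refines it.

*Case II: bijunctive or hitting-set type, when Gap-ETH fails.* Fix $\delta>0$. We reduce to bounded models and apply Theorem 4.

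In the hitting-set case, assume by symmetry that the long clauses are positive. Apply the sparsification lemma [26] to them. It produces at most $2^{\delta n}$ conjunctions of unit and positive clauses, in each of which every variable occurs a bounded number of times. The union of their solution sets is the original one. We keep the other clauses and add up the resulting counts, losing a factor of at most $2^{\delta n}$.

In both cases, satisfiability under any partial assignment is decidable in polynomial time. We can therefore *normalize* a formula: discard it if it is unsatisfiable, substitute all forced variables, and add every implied clause on two variables.

If a variable shares two-variable clauses with more than $2\Delta$ others, then one of its values forces more than $\Delta$ variables. Branch on it and normalize again. The forcing branch is taken at most $n/\Delta$ times on any path. So there are at most $2^{H(1/\Delta)n}\le2^{\delta n}$ leaves for a large constant $\Delta$.

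At a leaf, each variable occurs in a bounded number of clauses. We claim that an assignment violating $v$ clauses is within Hamming distance $(2\Delta+1)v$ of a solution.

In the bijunctive case, erase the at most $2v$ variables in violated clauses. By normalization, any one or two of the remaining values extend to a solution. Solutions of a 2-CNF are closed under coordinatewise majority. By induction, any larger set of the remaining values also extends: take the majority of three solutions, each agreeing with the set except possibly in a different variable.

In the hitting-set case, solutions are closed under coordinatewise OR. Since no variable is forced, the all-ones point is a solution, and every clause has a positive literal. For each violated clause, set one such variable to $1$, together with the at most $2\Delta$ variables that it implies. The implications are transitively closed, so the result is a solution. This proves the claim.

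Let $S'$ be the solution set of the leaf. Let $f$ be $-\beta$ times the number of violated clauses, for a constant $\beta\ge4\Delta+2$. Expanding each clause into parities shows that $f$ is a bounded $k$-model for some fixed $k$. Assignments violating at least $n/\beta$ clauses contribute at most $1$ to $Z(f)$. By the claim,
$$|S'|\le Z(f)\le|S'|\,2^{H((2\Delta+1)/\beta)n}+1.$$
For large $\beta$, the right-hand side is at most $2^{\delta n+1}|S'|$. Theorem 4 approximates $Z(f)$ in subexponential time.

Summing over all leaves estimates the original count within a factor $2^{O(\delta n)}$, with exponent $O(\delta)$. The procedure also applies after fixing any prefix. Proposition II.1 gives a $(1\pm\epsilon)$-approximation with exponent $O(\delta)$, and $\delta$ was arbitrary.

*Case III: any language, when ETH fails.* In this case $k$-SAT is subexponential for every $k$ [26]. Dell and Lapinskas [9] proved that approximate #$k$-SAT is then subexponential for every $k$. Every instance of $\#\Gamma$ is a $k$-CNF for a fixed $k$, so $\#\Gamma$ is subexponential.

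## Appendix A: Proofs

### A. Proof of Proposition II.1

For each proper prefix $u$, let $\widehat Z_u$ be the median of $O(n)$ calls. For each full assignment, let $\widehat Z_{\mathbf x}=2^{f(\mathbf x)}$. With probability at least $15/16$, all these estimates are within a factor $R$ of the truth. Condition on estimates with this property. The algorithm computes each one only when it is first needed, and stores it. If $\widehat Z_\emptyset=0$, it outputs $0$. Otherwise it ignores prefixes with estimate zero.

Start with one particle at the empty prefix. A particle at $u$ independently produces, at each child $v$, a random number of particles with mean $\lambda_v=\widehat Z_v/\widehat Z_u$. We obtain this number by rounding $\lambda_v$ randomly, so its variance is at most $\lambda_v$.

Let $Y_u$ count the descendants at depth $n$ of one particle at $u$. By induction, $\mathbb EY_u=Z_u/\widehat Z_u$. Also,
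$$\operatorname{Var}Y_u\le\sum_{v\text{ child of }u}\lambda_v\big(\operatorname{Var}Y_v+(\mathbb EY_v)^2\big).$$
The values $Z_v$ at each depth sum to $Z$. Expanding the recursion therefore gives
$$\operatorname{Var}Y_\emptyset\le\sum_{v\ne\emptyset}\frac{\widehat Z_v}{\widehat Z_\emptyset}\Big(\frac{Z_v}{\widehat Z_v}\Big)^2\le\frac{nRZ}{\widehat Z_\emptyset}\le nR^2(\mathbb EY_\emptyset)^2.$$

By Chebyshev's inequality, the average of $\widehat Z_\emptyset Y_\emptyset$ over $\lceil16nR^2/\epsilon^2\rceil$ runs lies in $(1\pm\epsilon)Z$ with probability at least $15/16$. One run creates $\sum_v\widehat Z_v/\widehat Z_\emptyset\le(n+1)R^2$ particles in expectation. We abort if the total over all runs exceeds $16$ times the resulting bound, which happens with probability at most $1/16$.

Each particle needs $O(n)$ calls, which gives the stated count. Storing logarithms and computing the ratios to polynomially many bits changes the failure probability negligibly. □

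### B. Lower Bounds in Theorem 5

We say that $\Gamma$ *defines* a relation if that relation is the projection of the solution set of some conjunction of constraints from $\Gamma$ and equalities. Equalities can be removed by merging variables. A definition is *faithful* if each tuple of the relation has exactly one extension.

We use three standard facts about finite languages with constants. The first two follow from Post's lattice [27], [28]. For the third, see [29] and [15].

- **(F1)** If $\Gamma$ is neither affine nor implicational, it defines binary NAND or binary OR.
- **(F2)** In part 3, the relations defined by $\Gamma$ are exactly the Horn relations, exactly the dual Horn relations, or all relations. Horn relations are closed under $\wedge$. A language closed under $x\wedge(y\vee z)$ is of hitting-set type.
- **(F3)** If $\Gamma$ is not affine, it faithfully defines NAND, OR or implication.

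**Lemma A.1.** *Suppose that $\#\Gamma$ is subexponential and that $\Gamma$ faithfully defines OR or implication. Consider satisfiable instances with $O(n)$ constraints from a fixed finite set of relations defined by $\Gamma$. For every $\gamma>0$, the maximum number $M$ of ones in a solution can be estimated within $\gamma n$ in subexponential time.*

*Proof.* Replace each constraint by its definition. Each solution then has between $1$ and $2^{cn}$ extensions, for a constant $c$. To each original variable $y$, attach $K$ faithful copies of $z\vee y$ or of $z\to y$, each with a fresh variable $z$. This multiplies the number of extensions by $2^K$ when $y=1$, and by $1$ otherwise.

The total count lies between $2^{KM}$ and $2^{KM+(c+1)n}$. A large constant $K$ gives the required accuracy, and the instance has $O(n)$ variables. □

*Lower bound in part 2:* Suppose that $\#\Gamma$ is subexponential. We refute (IS), and hence Gap-ETH.

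If $\Gamma$ faithfully defines implication, then by (F1) we may assume that it defines NAND, exchanging $0$ and $1$ if necessary. Lemma A.1 then estimates the independence number $\alpha$ of any bounded-degree graph.

Otherwise, by (F3) and the same symmetry, $\Gamma$ faithfully defines NAND. Replace each vertex by $K$ nonadjacent copies, and each edge by a complete bipartite graph. The new graph has $O(n)$ edges, so its independent sets are counted by an instance of $\#\Gamma$ with $O(n)$ variables. Their number lies between $(2^K-1)^\alpha$ and $2^n(2^K-1)^\alpha$. For a large constant $K$, this determines $\alpha$ within $\gamma n$.

*Lower bound in part 3:* We first show that, up to exchanging $0$ and $1$, the language defines all Horn relations and faithfully defines OR or implication. If $\Gamma$ defines all relations, this follows from (F3).

Otherwise, by (F2), we may assume that $\Gamma$ defines exactly the Horn relations. Some $Q\in\Gamma$ is then not closed under $x\wedge(y\vee z)$. We claim that $Q$ contains a chain $\mathbf u\le\mathbf v\le\mathbf w$ with $\mathbf u+\mathbf w-\mathbf v\notin Q$.

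If it did not, the chains $\mathbf x\wedge\mathbf y\wedge\mathbf z\le\mathbf x\wedge\mathbf z\le\mathbf x$ would show that $Q$ is closed under $\psi(x,y,z)=x\wedge(y\vee\neg z)$. But $\psi(x,y,\psi(x,y,z))=x\wedge(y\vee z)$, a contradiction.

Given the chain, fix the coordinates on which $\mathbf u$ and $\mathbf w$ agree. Put one variable $y$ on the support of $\mathbf v-\mathbf u$, and another variable $z$ on the support of $\mathbf w-\mathbf v$. This defines $z\to y$ faithfully.

Now let $\varphi$ be a 3-CNF on $n$ variables. By the sparsification lemma [26], we may assume that it has $O(n)$ clauses. Take an LDPC code of length $N=O(n)$ and dimension at least $n$, with $O(N)$ checks of bounded degree at least two. We require that every nonempty set of at most $\gamma N$ coordinates meets some check exactly once. For some constant $\gamma>0$, random expander codes have this property with high probability [30].

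Identify the variables of $\varphi$ with $n$ coordinates of an information set. Introduce variables $y_{i,0}$ and $y_{i,1}$, where $y_{i,a}=1$ means that coordinate $i$ is assigned the value $a$. Impose the following Horn clauses:

1) No coordinate is assigned both values.
2) If all but one coordinate of a check are assigned given values, then the last is assigned the value that satisfies the check.
3) The variables of a clause of $\varphi$ are not all assigned their falsifying values.

These are $O(n)$ clauses of bounded width, and the all-zero point satisfies them. The number of ones in a solution equals the number of assigned coordinates.

If $\varphi$ is satisfiable, a codeword extending a satisfying assignment gives a solution with $N$ ones. If $\varphi$ is unsatisfiable, every solution leaves some coordinate unassigned. The unassigned set meets no check exactly once, so it has more than $\gamma N$ elements. The maximum number of ones is then less than $(1-\gamma)N$.

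If $\#\Gamma$ were subexponential, Lemma A.1 would distinguish these two cases in subexponential time, and ETH would fail. This completes the proof of Theorem 5. □
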